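# One Prior for Every Design: Bayesian Regression under a Supremum Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether a prior has to be matched to the design in order to be consistent in the supremum Hellinger distance. It does not. We construct a prior on piecewise constant conditional densities, free of the design and the sample size, which is consistent for every dense design, sequential ones included. Its posterior satisfies a local error bound under no assumption on the design. We show that the logarithmic factor in this bound cannot be improved by any prior chosen without knowledge of the design, although a simple estimator does improve it. For windows centered at the point of interest the gap is polynomial. For the unweighted supremum distance in normal regression on an interval, a second prior removes the extra logarithm.

*Keywords:* Bayesian nonparametric, Consistency, Design, Supremum distance, Spatial adaptation

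## 1. Introduction

This paper concerns observations $(x_i,y_i)_{i=1}^n$ in which $y_i$ has unknown density $f_0(\cdot|x_i)$ and the covariates lie in $\mathcal X=[0,1]^d$. A *design* is any rule which selects $x_i$ from the earlier observations and, possibly, external randomization. Fixed, random and sequential designs are all covered. The rule cancels from Bayes' formula, so a prior $\Pi$ has posterior

$$\Pi^n(df)\propto L(f)\,\Pi(df),\qquad L(f)=\prod_{i=1}^n f(y_i|x_i).$$

With $H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$, the neighborhoods of interest are

$$A_\epsilon=\Big\{f:\ \sup_x H\big(f(\cdot|x),f_0(\cdot|x)\big)<\epsilon\Big\}.$$

Xiang and Walker (2013) approach $\Pi^n(A_\epsilon^c)\to0$ by building the prior and the design together. The design has $N$ equally replicated sites, the prior is on step functions with one piece for each site, and $N$ grows a little more slowly than $\sqrt n$. We ask whether any of this coordination is needed. *Can one prior, fixed in advance, serve every design, and what is lost by using it?*

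Our answer has three parts.

1. One prior is consistent for all dense designs. Its error at $x$ is controlled by the best dyadic cell around $x$, however unevenly the data are spread (Theorems 1 and 2).
2. In normal regression on $[0,1]$, one prior matches the supremum error bound for the best number of equal pieces, for every design (Theorem 3).
3. Local adaptation has a price. On a cell of length $n^{-c}$ holding $m$ observations, an estimator can have stochastic error $\sqrt{(\log n)/m}$. The best order a prior can guarantee over all designs is $(\log n)/\sqrt m$. For centered windows every prior loses a power of $n$ (Theorems 4 and 5).

Step function priors were studied in integrated distances by Diaconis and Freedman (1993) and Coram and Lalley (2006). Supremum norm rates have since been obtained by Castillo (2014), Hoffmann et al. (2015) and Yoo and Ghosal (2016), among others. Closest to our work are Castillo and Ročková (2021), who show that Bayesian CART attains the supremum norm rate up to a logarithm which that prior cannot avoid, and Ročková and Rousseau (2024), who obtain locally adaptive rates. These results are for white noise, density estimation or suitably regular designs. Their lower bounds for CART and Gaussian processes concern those particular priors.

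On the frequentist side, Gaïffas (2009) and Schmidt-Hieber and Zamolodtchikov (2024) give local rates for inhomogeneous random designs. We know of no earlier Bayesian bound of this kind which holds for all designs, nor of a matching lower bound over all priors.

Section 2 gives the assumptions and the prior. Section 3 proves the local bound and consistency. Section 4 treats the normal model, including the lower bounds, and Section 5 is a discussion. The remaining proofs are in the Appendix.

## 2. Preliminaries

The space $\mathcal X$ is the *cell* of depth 0. Each cell is halved into two children, the coordinates being used in rotation, so that the $2^j$ cells of depth $j$ partition $\mathcal X$. Intervals are closed on the left and open on the right, except at 1. We write $|I|$ for the **depth** of a cell $I$.

A *region* is a finite union of cells. A cell is *mixed* for a region $D$ if it meets both $D$ and its complement, and $\lambda(D)$ is the number of mixed cells. If $\emptyset\ne D\subset I$ then $\lambda(D)\ge|I|$, with equality for $D=I$. At most $2\cdot8^m$ regions have $\lambda(D)=m$. Indeed, the mixed cells form one of at most $4^m$ rooted subtrees, and each of the $m+1$ cells hanging from it lies inside or outside $D$.

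Let $\mathcal G$ be a family of positive densities containing every $f_0(\cdot|x)$. Let $\rho\ge H$ be a metric on $\mathcal G$ and $G$ a probability on $\mathcal G$. Suppressing $n$, let $n(D)$ be the number of $i\le n$ with $x_i\in D$, and put

$$L_D(g)=\prod_{x_i\in D}g(y_i),\qquad m_D=\int L_D\,dG,\qquad S_D(g)=\sum_{x_i\in D}\rho^2\big(g,f_0(\cdot|x_i)\big).$$

We assume the following for some $b\ge1$ and some sequence $\epsilon_j\downarrow0$. Neither condition restricts the design. Section 4.1 verifies them for parametric and nonparametric families.

**Condition 1.** For every design, region $D$ and $j\ge1$, with probability at least $1-e^{-4j}$,

$$\log\frac{L_D(g')}{L_D(g)}\ge\frac{S_D(g)}b-b\big\{S_D(g')+n(D)\epsilon_j^2+j\big\}\quad\text{for all }n\text{ and all }g,g'\in\mathcal G.\tag{1}$$

**Condition 2.** For some $j_0\ge1$, all $j\ge j_0$ and all $x$, we have $G\{g:\rho(g,f_0(\cdot|x))\le\epsilon_j\}\ge e^{-bj}$.

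Let $E_J$ be the event that (1) holds, with $j=\lambda(D)$, for every region with $\lambda(D)\ge J$. These events increase with $J$, and

$$\mathrm P(E_J^c)\le\sum_{m\ge J}2\cdot8^me^{-4m}\le2^{-J}.$$

We now define the prior. The root is marked. Every other cell $v$ is marked independently with odds

$$q_v=\exp(-A|v|^2),$$

where $A\ge4$ is a constant. Almost surely there are finitely many marks. The marked cells receive independent labels $g_v\sim G$, and $f(\cdot|x)$ is the label of the smallest marked cell containing $x$. The set of $x$ for which this cell is $v$ is the *piece* $P_v$. Labels inherited down a tree in this way were used in phylogenetics by Ansari and Didelot (2016). What matters here is the square in $q_v$, which makes it very profitable to move a mark up by one level.

To *delete* a marked cell $s$ is to remove its mark and label. To *promote* $s$ is to move its mark and label to its parent, discarding any label already there.

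Moves are controlled by a direct comparison of posterior masses, in the spirit of Hoffmann et al. (2015). Suppose $\Phi$ is defined on some set of configurations and carries the prior on that set to a measure bounded by $\kappa\Pi$. Then $\int L\circ\Phi\,d\Pi\le\kappa\int L\,d\Pi$, so for any data and any $t>0$,

$$\Pi^n\{\Phi\text{ is defined and }L\circ\Phi\ge tL\}\le\kappa/t.\tag{2}$$

**Lemma 1.** *For any data and $J\ge1$, with posterior probability at least $1-7\cdot3^{-J}$, every cell $s$ with $|s|\ge J$ satisfies the following.*

*(a) If $s$ is marked, then deleting it, or promoting it, multiplies $L$ by less than $e^{-A|s|/2}$.*

*(b) If $s$ is marked, then $L_{P_s}(g_s)>e^{-2|s|}m_{P_s}$.*

*(c) If no cell strictly inside $s$ is marked, and $g$ is the value of $f$ on $s$, then $L_s(g)>e^{-2|s|}q_sm_s$.*

PROOF. See Appendix.

## 3. Consistency results

Take $J\ge j_0$, data in $E_J$, and a configuration with the properties in Lemma 1. The argument from here is deterministic. Fix a cell $I$ of depth $j\ge J$ and a point $x^*\in I$, and write

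$$\operatorname{osc}(I)=\sup_{x,x'\in I}\rho\big(f_0(\cdot|x),f_0(\cdot|x')\big),\qquad \eta=\operatorname{osc}(I)+\epsilon_j,\qquad e(g)=\rho\big(g,f_0(\cdot|x^*)\big).$$

Put $c=6b$ and suppose $A\ge32c^5$. For $x\in I$, the quantity $\rho^2(g,f_0(\cdot|x))$ lies between $e(g)^2/2-\eta^2$ and $2e(g)^2+2\eta^2$. So for each nonempty region $D\subset I$, (1) gives

$$\log\frac{L_D(g')}{L_D(g)}\ge\frac{n(D)e(g)^2}{c}-c\big\{n(D)\big(e(g')^2+\eta^2\big)+\lambda(D)\big\}.\tag{3}$$

Integrating the likelihood ratio in (1) over $\{g':e(g')\le\epsilon_j\}$, and using Condition 2 and $j\le\lambda(D)$, gives

$$\log\frac{m_D}{L_D(g)}\ge\frac{n(D)e(g)^2}{c}-c\big\{n(D)\eta^2+\lambda(D)\big\}.\tag{4}$$

Call the marked cells strictly inside $I$ *inner*, and let $v_0$ be the smallest marked cell containing $I$. Let $M$ be the largest value of $e(g_v)$ over $v_0$ and the inner cells. The error of $f$ on $I$ is at most $M+\eta$.

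If there are no inner cells, then Lemma 1(c) and (4) give

$$n(I)M^2\le c^2n(I)\eta^2+c(c+2+A)j^2.\tag{5}$$

Suppose now that there are inner cells. No two of them are siblings, since promoting one would leave $f$ unchanged, contrary to Lemma 1(a). We can therefore descend from any cell in $I$ through unmarked children, and so

$$\text{each cell }w\subset I\text{ has a point lying in no marked cell strictly inside }w.\tag{6}$$

We first show that a complicated piece must contain many observations. Let $v$ be $v_0$ or an inner cell, and let $D=P_v\cap I$. By (6) all these sets are nonempty, so $D\ne I$. Consider a cell $u$ which is mixed for $D$ and has no mixed child. Then $u\subset I$, one child $w$ lies in $D$, and the other child $s$ is disjoint from $D$. There are two cases.

- If $v=w$, then deleting $v$ changes $f$ only on $w$. The new label $g'$ belongs to $v_0$ or to an inner cell.
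- If $v\ne w$, then $v$ is the smallest marked cell containing $u$. The cell $s$ is marked, for otherwise (6) would give a point of $s$ in $D$. Promoting $s$ changes $f$ only on $w$, where the label becomes the inner label $g'=g_s$.

In both cases $e(g')\le M$. Apply Lemma 1(a), and (3) on $w$. As $\lambda(w)=|w|$ and $A\ge4c$,

$$\frac{n(w)e(g_v)^2}{c}+\frac{A|w|}4\le c\,n(w)\big\{e(g')^2+\eta^2\big\}.\tag{7}$$

In particular $n(w)>0$. The cells $w$ arising from different $u$ are disjoint, and every mixed cell is a strict ancestor of one of them. Hence

$$\lambda(D)\le\sum_w|w|\le\frac{4c}{A}\,n(D)\,(M^2+\eta^2).\tag{8}$$

If $v$ is inner then $D=P_v$ and $|v|\le\lambda(D)$. Lemma 1(b), (4) and (8) now yield

$$e(g_v)^2\le c^2\eta^2+2c^2\frac{\lambda(D)}{n(D)}\le(c^2+1)\eta^2+\frac{M^2}{4c^2}.\tag{9}$$

If $v=v_0$ then the second case above applies, so $g'$ is an inner label. By (7) and (9),

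$$e(g_{v_0})^2\le c^2\{e(g')^2+\eta^2\}\le c^2(c^2+2)\eta^2+M^2/4.$$

Thus $M^2\le c^2(c^2+2)\eta^2+M^2/4$, and so $M\le2c^2\eta$. Together with (5), this proves our first theorem. We read $1/0$ as $\infty$.

**Theorem 1.** *Assume Conditions 1 and 2, and let $A\ge32(6b)^5$. There is $C=C(A,b)$ with the following property. For every design and every $J\ge j_0$, on the event $E_J$ of probability at least $1-2^{-J}$, and simultaneously for all $n$,*

$$\Pi^n\left\{\rho\big(f(\cdot|x),f_0(\cdot|x)\big)\le C\inf_{I\ni x,\ |I|\ge J}\left(\operatorname{osc}(I)+\epsilon_{|I|}+\frac{|I|}{\sqrt{n(I)}}\right)\text{ for all }x\right\}\ge1-7\cdot3^{-J}.$$

The total sample size does not appear in the bound. Thus no amount of sampling elsewhere can spoil the bound on a lightly sampled cell.

**Theorem 2.** *In addition, let $x\mapsto f_0(\cdot|x)$ be $\rho$-continuous. For every design whose points are almost surely dense in $\mathcal X$, and every $\epsilon>0$, almost surely*

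$$\Pi^n(A_\epsilon^c)\to0\qquad\text{and}\qquad\sup_xH\big(\widehat f(\cdot|x),f_0(\cdot|x)\big)\to0,$$

*where $\widehat f=\int f\,\Pi^n(df)$ is the predictive. For a triangular array of designs with $n(I)\to\infty$ for each cell, both limits hold in probability.*

PROOF. Given $J\ge j_0$, choose $j\ge J$ such that $C\{\operatorname{osc}(I)+\epsilon_j\}<\epsilon/2$ for all cells of depth $j$. Each of these finitely many cells has $n(I)\to\infty$. So, on $E_J$, we have $\Pi^n(A_\epsilon^c)\le7\cdot3^{-J}$ for large $n$. Let $J\to\infty$. For the predictive, convexity gives $H^2(\widehat f(\cdot|x),f_0(\cdot|x))\le\epsilon^2+2\Pi^n(A_\epsilon^c)$ for all $x$. ∎

Density cannot be dropped, since the data carry no information about a change of $f_0$ on an unvisited open set. The theorem covers equally spaced replicated designs with any number of sites $N\to\infty$, including $N=n$.

## 4. Example

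### 4.1. The conditions

Our main example is $y_i=\theta_0(x_i)+\xi_i$, with standard normal errors. We identify $\mathrm N(\beta,1)$ with $\beta\in\mathbb R$ and take $\rho(\beta,\beta')=|\beta-\beta'|$.

**Lemma 2.** *In this model Condition 1 holds with $\epsilon_j=2^{-j}$ and $b=33$. If $G$ has a positive continuous density, Condition 2 holds for every bounded $\theta_0$.*

PROOF. See Appendix.

So a single prior with standard normal step heights is consistent at every continuous $\theta_0$ under every dense design. Other families are covered by the next lemma.

**Lemma 3.** *Let $\rho=H$. Condition 1 holds if there are $a\in(0,1]$ and $B<\infty$ such that:*

*(i) $\int g^{1+a}(g')^{-a}\le1+BH^2(g,g')$ for all $g,g'\in\mathcal G$;*

*(ii) for each $j$ there are a set $\mathcal G_j\subset\mathcal G$ of size at most $e^{Bj}$ and a function $\Delta_j$ such that every $g\in\mathcal G$ satisfies $\int ge^{a\Delta_j}\le1+B\epsilon_j^2$, and $|\log(g/\tilde g)|\le\Delta_j$ for some $\tilde g\in\mathcal G_j$.*

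PROOF. See Appendix.

For instance, let $\mathcal G$ consist of the densities $\mathrm N(\beta,\sigma^2)$ with $(\beta,\sigma)$ in a compact rectangle of $\mathbb R\times(0,\infty)$. The variance is then unknown and may depend on $x$. For small $a$, the integral in (i) is smooth in the parameters and attains its minimum 1 on the diagonal. Since $H^2$ is bounded below by a multiple of the squared parameter distance, (i) follows. A grid of mesh $4^{-j}$, with $\Delta_j$ a multiple of $4^{-j}(1+y^2)$, gives (ii) with $\epsilon_j=2^{-j}$. Condition 2 holds, for $b$ large enough, when $G$ has a density bounded away from zero.

For a nonparametric case, let $\mathcal G$ be any set of densities which is compact in $C[0,1]$ and bounded away from zero, and let $G$ have full support. Then (i) holds with $a=1$. By compactness, (ii) with constant $\Delta_j$ and Condition 2 both hold if $\epsilon_j\downarrow0$ slowly enough.

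For the rest of this section we use the model of Lemma 2 with $d=1$.

### 4.2. The supremum distance

Let $\omega$ be the modulus of continuity of $\theta_0$, and let $r_j=\min_{|I|=j}n(I)$. The usual supremum error bound for a fit with $2^j$ equal pieces has order $\omega(2^{-j})+\sqrt{j/r_j}$. Theorem 1 has $j$ in place of $\sqrt j$. A second prior removes this loss.

For a dyadic rational $t$, let $k(t)$ be the least $k\ge0$ with $2^kt\in\mathbb Z$. Define probabilities on the dyadic rationals by

$$\nu(a)\propto\frac{4^{-k(a)}}{1+a^2},\qquad\Gamma=\sum_{m\ge1}\frac6{\pi^2m^2}\,\nu^{*m}.$$

Let $V$ contain 0, and contain each dyadic $t\in(0,1)$ independently with odds $e^{-Ak(t)}$. Put

$$\theta(x)=\sum_{t\in V,\ t\le x}z_t,\qquad z_t\sim\Gamma\text{ independently}.$$

**Theorem 3.** *Let $A$ be a sufficiently large absolute constant. There is $C=C(A)$ such that, for every continuous $\theta_0$, every design and every $J\ge1$, on $E_J$ and for all $n$,*

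$$\Pi^n\left\{\sup_x|\theta(x)-\theta_0(x)|\le C\inf_{j\ge J}\Big(\omega(2^{-j})+2^{-j}+\sqrt{j/r_j}\Big)\right\}\ge1-200\cdot5^{-J}.$$

PROOF. See Appendix.

For $x_i=i/n$ and $\theta_0$ Hölder of order $\alpha\le1$, this is the minimax rate $(\log n/n)^{\alpha/(2\alpha+1)}$ (Stone, 1982). The prior depends on none of $\alpha$, $n$ and the design.

### 4.3. The price of not knowing the design

We first record what an estimator can do, using a form of the method of Goldenshluger and Nemirovski (1997) and Lepski et al. (1997). Take a fixed design with $n\ge2$. Intervals select at most $n^2$ nonempty subsets of the observations. So, with probability at least $1-2/n$, the average error on every interval $W$ is at most $u_W=\{6\log n/n(W)\}^{1/2}$ in absolute value.

Given $x$, take a nested family of intervals containing it, either the dyadic cells or the windows $W(x,h)=[x-h,x+h]\cap[0,1]$. Pass through those containing data, from largest to smallest, projecting the current estimate onto $[\bar y_W-u_W,\bar y_W+u_W]$. The result satisfies

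$$|\widehat\theta(x)-\theta_0(x)|\le\operatorname{osc}(W)+2\sqrt{6\log n/n(W)}\tag{10}$$

for every $W$ in the family. Indeed, this holds just after $W$ is used, and each later projection moves the estimate towards a point within $\operatorname{osc}(W)$ of $\theta_0(x)$.

No posterior can match (10) over all designs. In the next two theorems $\Pi$ is an arbitrary prior on real functions on $[0,1]$. It may depend on $J$ or $\phi$, and hence on the bound for the sample size. The proofs use only finitely many values of $x$, so no regularity of $\Pi$ is needed.

**Theorem 4.** *Fix $C$ and let $J$ be large, depending only on $C$. For every prior there are a fixed design of at most $2^JJ^3$ points and a continuous $\theta_0:[0,1]\to[0,1]$ such that*

$$\mathrm E\,\Pi^n\left\{|\theta(x)-\theta_0(x)|\le C\big(\operatorname{osc}(I)+2^{-|I|}\big)+\frac{|I|}{100\sqrt{n(I)}}\ \text{ whenever }x\in I,\ J\le|I|\le3J\right\}<0.99.$$

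PROOF. See Appendix.

Thus the term $|I|/\sqrt{n(I)}$ in Theorem 1 has the best possible order. On these designs $\log n=O(J)$, so (10) is smaller by a factor of order at least $\sqrt J$.

For centered windows the loss is polynomial, even if the oscillation is measured on an enlarged window.

**Theorem 5.** *For each $K\ge1$ there are $\delta>0$ and $p<\infty$ with the following property. Fix $C$ and let the integer $\phi$ be large, depending only on $K$ and $C$. For every prior there are a fixed design of at most $\phi^p$ points and a continuous $\theta_0:[0,1]\to[0,1]$ such that the event*

$$|\theta(x)-\theta_0(x)|\le C\big\{\operatorname{osc}(W(x,Kh))+h\big\}+\sqrt{\frac{\phi}{n(W(x,h))}}\quad\text{for all }x\text{ and all }h\in[\phi^{-p},\phi^{-1}]$$

*has expected posterior probability less than $1-\delta$.*

PROOF. See Appendix.

## 5. Discussion

Consistency in the supremum Hellinger distance needs neither replication nor a prior which grows with the sample. On an interval, the same is true of the optimal rate in the normal model. Ignorance of the design becomes costly when the posterior is asked to use the best neighborhood at every point. It must then fill each unsampled gap with great confidence, and this confidence has to be overcome when another design places contrary observations in the gap.

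We have not optimized constants, and step functions exploit smoothness only up to order one. We do not know whether Theorem 3 has an analogue for $d\ge2$. Theorems 4 and 5 concern the posterior distribution itself, and do not exclude good point estimators derived from it.

## 6. Appendix

**Proof of Lemma 1.** Fix $s$ of depth $j\ge1$, with parent $u$. Deletion satisfies (2) with $\kappa=q_s\le e^{-Aj}$. For promotion, configurations with $u$ unmarked contribute $q_s/q_u=e^{-A(2j-1)}$ to $\kappa$. Those with $u$ marked contribute $q_s$, because the discarded label integrates out. So $\kappa\le2e^{-Aj}$, and (a) fails with posterior probability at most $3e^{-Aj/2}\le3e^{-2j}$.

Given the marks, $g_s$ has posterior density $L_{P_s}/m_{P_s}$ with respect to $G$. Hence (b) fails with probability at most $e^{-2j}$.

If $s$ is marked, (c) follows from (b). If it is not, mark it and integrate over its new label. This multiplies prior times likelihood by $q_sm_s/L_s(g)$, which is at least $e^{2j}$ when (c) fails. So that event has probability at most $e^{-2j}$.

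Finally, $\sum_{j\ge J}5\cdot2^je^{-2j}\le7\cdot3^{-J}$. ∎

**Proof of Lemma 2.** The errors at successive visits to $D$ are independent standard normals, by optional skipping. Extend the sequence independently if it is finite, and let $U_m$ be its partial sums. By a union bound, with probability at least $1-e^{-4j}$ we have $U_m^2\le2m\{4j+\log(4m^2)\}$ for all $m\ge1$.

Let $m=n(D)\ge1$. Since $m(\beta-\beta')^2\le2S_D(\beta)+2S_D(\beta')$,

$$\log\frac{L_D(\beta')}{L_D(\beta)}=\frac{S_D(\beta)-S_D(\beta')}2+(\beta'-\beta)U_m\ge\frac{S_D(\beta)}4-\frac{3S_D(\beta')}4-\frac{2U_m^2}m.$$

Now $\log m\le m4^{-j}+j\log4$ gives (1). For Condition 2, the relevant balls have mass at least a constant times $2^{-j}$. ∎

**Proof of Lemma 3.** Put $\ell(g)=\sum_{x_i\in D}\log\{f_0(y_i|x_i)/g(y_i)\}$. As $n$ varies,

$$e^{\{S_D(g)-\ell(g)\}/2},\qquad e^{a\ell(g)-BS_D(g)},\qquad\exp\Big\{a\sum_{x_i\in D}\Delta_j(y_i)-Bn(D)\epsilon_j^2\Big\}$$

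are nonnegative supermartingales starting from 1. The first is the square root device of Walker (2004), and the others follow from (i) and (ii).

Let $t=(B+6)j$. By the maximal inequality, with probability at least $1-e^{-4j}$, for all $n$ and all $\tilde g\in\mathcal G_j$,

$$S_D(\tilde g)-2t\le\ell(\tilde g)\le\frac{BS_D(\tilde g)+t}a,\qquad\sum_{x_i\in D}\Delta_j(y_i)\le\frac{Bn(D)\epsilon_j^2+t}a.$$

For $g$ and $\tilde g$ as in (ii), the last sum bounds $|\ell(g)-\ell(\tilde g)|$. Also $H^2(g,\tilde g)\le\int g\log(g/\tilde g)\le B\epsilon_j^2/a$. So each of $S_D(g)$ and $S_D(\tilde g)$ is at most twice the other plus $2Bn(D)\epsilon_j^2/a$. Applying these bounds to $\ell(g)-\ell(g')$ gives (1). ∎

**Proof of Theorem 3.** The weights $w_m=6/(\pi m)^2$ satisfy $w*w\le8w$, and $\Gamma$ is symmetric. Hence, for an absolute $c_0>0$,

$$\Gamma*\Gamma\le8\Gamma,\qquad\Gamma(z)\Gamma(a)\le8\Gamma(z\pm a),\qquad\Gamma(a)\ge\frac{c_04^{-k(a)}}{1+a^2}.\tag{11}$$

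Let $P=[s,t)$ have dyadic endpoints and *level* $k=\max\{k(s),k(t)\}\ge J$. There are at most $4^k$ intervals of level $k$, and $k\le\lambda(P)\le2k$. Call $P$ a piece if $s$ and $t$ are consecutive in $V\cup\{1\}$. We use two moves, in which any change to a jump at 1 is omitted.

To *merge* a piece, remove an endpoint of level $k$, the right one if there is a choice, and add its jump to the jump at the other endpoint. This changes $\theta$ only on $P$, where it takes the value of an adjacent piece. By (11), inequality (2) holds with $\kappa=8e^{-Ak}$.

To *shift* $P$ by $a$, add $a$ to $z_s$ and subtract it from $z_t$, inserting the endpoints into $V$ if necessary. By (11) we may take $\kappa=64/\Gamma(a)^2$ on the configurations where $P$ is a piece, and $\kappa=81e^{2Ak}/\Gamma(a)^2$ in general.

Apply (2) and sum over $a$ and $P$. For $A\ge6$, outside posterior probability $\sum_{k\ge J}153\cdot4^ke^{-3k}\le200\cdot5^{-J}$:

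- merging a piece multiplies $L$ by less than $e^{-Ak/2}$;
- shifting a piece by any $a$ multiplies $L$ by less than $e^{3k}\Gamma(a)^{-3}$;
- shifting any $P$ by any $a$ multiplies $L$ by less than $e^{(2A+3)k}\Gamma(a)^{-3}$.

Fix such a configuration and $j\ge J$ with $r_j\ge1$. Put $\eta=\omega(2^{-j})+2^{-j}$ and $M=\sup|\theta-\theta_0|$. Let $P$ have length at most $2^{1-j}$ and level $k\ge j$, and put $e(\beta)=|\beta-\theta_0(s)|$. As in (3), on $E_J$ there is an absolute $c$ with

$$\log\frac{L_P(\beta')}{L_P(\beta)}\ge\frac{n(P)e(\beta)^2}c-c\big\{n(P)\big(e(\beta')^2+\eta^2\big)+k\big\}.\tag{12}$$

Suppose $\theta=\beta$ on $P$ and $n(P)\ge1$. Choose $a\in2^{-k}\mathbb Z$ with $|a|\le e(\beta)$ and $e(\beta+a)\le2^{-k}$. By (11), $-3\log\Gamma(a)\le e(\beta)^2/(2c)+O(k)$. So the bounds on shifts give, for an absolute $c_1$,

$$e(\beta)^2\le c_1\Big\{\eta^2+\frac{Ak}{n(P)}\Big\},\qquad\text{and}\qquad e(\beta)^2\le c_1\Big\{\eta^2+\frac k{n(P)}\Big\}\ \text{ if }P\text{ is a piece}.\tag{13}$$

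If a piece contains a cell of depth $j$, then each of its points is within $2^{-j}$ of such a cell contained in the piece. The first bound in (13), applied to these cells, shows that the squared error on the piece is at most $C(\eta^2+j/r_j)$.

Any other piece $P$ has length below $2^{1-j}$ and level $k>j$. The value $\beta'$ of an adjacent piece has $e(\beta')\le M+2\eta$. For $A\ge4c$, the bound on merging and (12) give $Ak\le36c\,n(P)(M^2+\eta^2)$, so $n(P)\ge1$. By the second bound in (13), the squared error on $P$ is at most

$$2e(\beta)^2+8\eta^2\le(2c_1+8)\eta^2+\frac{72cc_1}A(M^2+\eta^2).$$

For $A\ge144cc_1$, the two cases together give $M^2\le C(\eta^2+j/r_j)+M^2/2$. ∎

The lower bounds come from computing one marginal likelihood with the data entered in two different orders. Write $\Pi_X$ for the posterior under a fixed design $X$, in which repeated points count as distinct observations. For $X\subset X'$ and true function $\theta_0$, let

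$$Z(X,X')=\int\prod_{i\in X'\setminus X}\frac{\mathrm N(y_i|\theta(x_i),1)}{\mathrm N(y_i|\theta_0(x_i),1)}\,\Pi_X(d\theta).$$

This has conditional mean 1 given the data on $X$, and $Z(X,X'')=Z(X,X')Z(X',X'')$. The next lemma is a noisy version of the adversary argument for mistake bounds (Littlestone, 1988).

**Lemma 4.** *Suppose each state $s$ carries a design $X_s$, a function $\theta_s$ and a set $U_s$ with $\mathrm E_{\theta_s}\Pi_{X_s}(U_s)\ge0.99$. Suppose each state reached from $s_0$ in fewer than $T$ steps has at least $m\ge40$ successors $s'$, with pairwise disjoint $U_{s'}$, with $X_{s'}\supset X_s$, and with $\theta_{s'}=\theta_s$ on $X_s$. Then for some path $s_0,\dots,s_T$,*

$$\mathrm P_{\theta_{s_T}}\big\{Z(X_{s_0},X_{s_T})\le10(160/m)^{T/2}\big\}\ge0.76.$$

PROOF. From $s$, move to a successor with $\mathrm E_{\theta_s}\Pi_{X_s}(U_{s'})\le1/m$, which exists by disjointness. The final function agrees with each $\theta_{s_t}$ on $X_{s_t}$, so all probabilities may be computed under it.

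Put $Z_t=Z(X_{s_{t-1}},X_{s_t})$. The product $Z_t\,\Pi_{X_{s_t}}(U_{s_t})$ has mean $\mathrm E\,\Pi_{X_{s_{t-1}}}(U_{s_t})\le1/m$, so it exceeds $20/m$ with probability at most $0.05$. Its second factor is below $1/2$ with probability at most $0.02$. Hence $\mathrm P(Z_t>40/m)\le0.07$.

By Markov's inequality, with probability at least $0.86$, at least half of the $Z_t$ are at most $40/m$. Also $\prod_t\max(Z_t,1)$ has mean at most $2^T$, so it is at most $10\cdot2^T$ with probability at least $0.9$. On both events the stated bound holds. ∎

**Lemma 5.** *Suppose $\mathrm E\,\Pi_X(U)\ge1-\delta$, and $\sum_{i\in X'\setminus X}\{\theta(x_i)-\theta_0(x_i)\}^2\le F$ for all $\theta\in U$. Then $Z(X,X')\ge\frac12\delta e^{-F}$ with probability at least $1-3\delta$.*

PROOF. With probability at least $1-2\delta$ we have $\Pi_X(U)\ge1/2$. Jensen's inequality on $U$ then gives $\log Z\ge-\log2-F/2+\zeta$, where $\zeta$ is conditionally centered normal with variance at most $F$. Since $\mathrm Ee^{-\zeta}\le e^{F/2}$, the event $\zeta<-F/2+\log\delta$ has probability at most $\delta$. ∎

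**Proof of Theorem 4.** Suppose the displayed event has expected posterior probability at least $0.99$ for every permitted design and function. Put $N=2^J$ and $r=\lceil J^2/64\rceil$. Call the $N$ cells of depth $J$ blocks, and let block $i$ have left endpoint $a_i$. With $h_l=2^{-J-l}$, define

$$I_{il}=[a_i,a_i+h_l),\qquad z_{il}=a_i+\tfrac32h_l,\qquad Q_{il}=[z_{il},z_{il}+\tfrac14h_l).$$

For $1\le l\le J$, the sets $I_{il}$ and $Q_{il}$ are cells with depths between $J$ and $3J$.

A state is a vector $s\in\{1,\dots,J\}^N$. Let $\theta_s$ be continuous with values in $[0,1]$, equal to 1 on each $I_{is_i}$ and to 0 on each $Q_{il}$ with $1\le l\le s_i$. This is possible because these cells have disjoint closures. In block $i$, the design $X_s$ has $rJ$ observations at $z_{i1}$, $r$ at each $z_{il}$ with $2\le l\le s_i$, and $r$ at $z_{i,J+1}$. Its size is at most $2NrJ\le2^JJ^3$. Put

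$$U_s=\big\{\theta:|\theta(z_{il})-\theta_s(z_{il})|<\tfrac12\text{ for all }i\text{ and }1\le l\le J+1\big\}.$$

These sets are pairwise disjoint.

For $l\le s_i$ use the cell $Q_{il}$, and for $l>s_i$ use $I_{is_i}$. In either case the cell contains $z_{il}$ and at least $r$ observations, and $\theta_s$ is constant on it. The assumed bound at $z_{il}$ is therefore at most $C2^{-J}+1/4<1/2$. So $\mathrm E_{\theta_s}\Pi_{X_s}(U_s)\ge0.99$.

Start from $s_0=(1,\dots,1)$, and let a successor increase one coordinate by 1. This enlarges the design and leaves the true values at the old design points unchanged. During the first $T=N(J-1)/2$ steps there are at least $N/2$ successors. Let $X^*$ and $\theta^*$ be the final design and function given by Lemma 4. Let $X^0$ consist only of the observations at the points $z_{i1}$. By Markov's inequality, $Z(X^0,X_{s_0})\le10$ with probability at least $0.9$. Hence, under $\theta^*$ and with probability at least $0.66$,

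$$Z(X^0,X^*)\le100\,(320/N)^{N(J-1)/4}.\tag{14}$$

On the other hand, $\theta^*$ vanishes on $X^0$. Apply the assumption to $X^0$ and the zero function, using the blocks as cells. With expected posterior probability at least $0.99$, we get $|\theta(z_{il})|\le J^{-1/2}$ for all $i$ and $l$. Among the observations in $X^*\setminus X^0$, at most $NrJ$ have true mean 0 and $Nr$ have true mean 1. So Lemma 5 applies with $F=5Nr$. With probability at least $0.97$,

$$Z(X^0,X^*)\ge e^{-5Nr}/200.\tag{15}$$

Both (14) and (15) hold with positive probability, which forces $5r\ge\{\tfrac14\log2-o(1)\}J^2$. This is false for large $J$, since $5/64<\tfrac14\log2$. ∎

**Proof of Theorem 5.** Put $\gamma=1/\{4(K+1)\}$ and $\tau=1-2\gamma$, and choose an integer $R$ with $2\tau^R\le\gamma$. Take $\delta=1/(100R)$ and $p=R+2$. Let $N$ be a large even integer, depending only on $R$. Suppose the event has expected posterior probability at least $1-\delta$ for every permitted design and function.

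Let $\eta=\phi^{-R}$. Block $i$, for $i=1,\dots,N$, consists of the points $x=(6i+t)\eta$ with $t\in[-2,2]$. We describe points by their coordinate $t$. Put $n_k=16\phi^{R+1-k}$. For $0\le k\le R$, the design $Y_k$ has $n_l$ observations at each of $\pm\tau^l$, for $0\le l\le k$, in every block. Let $\theta^*$ equal 0 on $[-2,-\tau^R/2]$ and 1 on $[\tau^R/2,2]$ in every block. All functions are extended continuously with values in $[0,1]$. For large $\phi$, the designs and radii used below are in the permitted ranges.

First enter the data from the outside inwards. For $k<R$, the window of radius $2\gamma\tau^k\eta$ at $\pm\tau^{k+1}$ contains $\pm\tau^k$. Its $K$-fold enlargement lies in $\tau^k/2\le|t|\le2$, so $\theta^*$ is constant there. Under $Y_k$, the assumed bound at these points is at most

$$C\eta+\sqrt{\phi/n_k}\le2n_{k+1}^{-1/2}.$$

So Lemma 5 applies to each $Z(Y_k,Y_{k+1})$ with $F=8N$. With probability at least $0.97$,

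$$Z(Y_0,Y_R)\ge\big(\tfrac12\delta e^{-8N}\big)^R.\tag{16}$$

For the second order, a state is a set $S$ of blocks. The design $X_S$ adds to $Y_0$ the $n_R$ observations at $-\tau^R$ in every block, and those at $\tau^R$ in the blocks of $S$. Let $\theta_S=\theta^*$ on the blocks of $S$. On the other blocks, let $\theta_S$ equal 0 on $[-2,\frac12]$ and 1 on $[1,2]$. Then $\theta_S=\theta^*$ on $X_S$.

At the point $\tau^R$, use radius $\gamma\tau^R\eta$ in the blocks of $S$ and radius $\gamma\eta$ in the others. Each window contains at least $n_R=16\phi$ observations, and $\theta_S$ is constant on its enlargement. The assumed bound is therefore below $1/2$. So the disjoint sets

$$U_S=\{\theta:\theta>\tfrac12\text{ at }\tau^R\text{ in exactly the blocks of }S\}$$

satisfy $\mathrm E_{\theta_S}\Pi_{X_S}(U_S)\ge0.99$.

Apply Lemma 4 from $S=\emptyset$, adding one block at a time, with $T=m=N/2$. For the final $S$, bound each of $Z(Y_0,X_\emptyset)$ and $Z(X_S,Y_R)$ by 10 using Markov's inequality. Under $\theta^*$, with probability at least $0.56$,

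$$Z(Y_0,Y_R)\le1000\,(320/N)^{N/4}.$$

For $N$ large in terms of $R$, this contradicts (16). ∎
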